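\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\Var}{Var}

\title{Sum the Probabilities, Skip a Few Successes and Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the selection of the $m$th last success among $n$ Bernoulli trials that have known success probabilities but are only $k$-wise independent. The classical threshold rules may then lose with certainty. We repair them by letting a suitably distributed random number of successes go by after the threshold. Over all $n$, all $m$ and all profiles whose probabilities sum to at least $m$, the largest fraction of the independent winning probability that must be given up is asymptotic to $(\log k)^2/(\pi^2k)$ as $k\to\infty$. For fixed $k$, as the variance of the number of successes after the threshold diverges, we identify the limiting minimax value with the solution of a moment problem. If in addition the expected number of successes exceeds $m$ by a diverging number of standard deviations, the limiting fraction retained is $\sqrt{\pi/6}$ for $2\le k\le5$ and $1-(1+o(1))\pi^2/(4k)$ for large $k$. Finally, for any reward in $[0,1]$ that depends on the rank from the end of a single selected success, the loss is $O(\log k/\sqrt k)$ uniformly over all profiles.
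\end{abstract}

\section{Introduction}

In a last-success problem, an observer watches Bernoulli trials with a known \emph{success profile} $(p_1,\ldots,p_n)$ and tries to stop on a success that has a prescribed rank from the end. For independent trials, the odds theorem of Bruss \cite{Bruss} settles the case of the last success. Bruss and Paindaveine \cite{BP} treated the $m$th last success, Tamaki \cite{Tamaki} any of the last $m$, and Matsui and Ano \cite{MA} any contiguous range of ranks. In each case it is optimal to take the first success from some threshold index onwards.

Building on Darroch \cite{Darroch} and Samuels \cite{Samuels}, Derbazi \cite{Derbazi} proposed to place the threshold for the $m$th last success where the remaining probabilities sum to $m$. For decreasing profiles this \emph{mean rule} is within one trial of the optimal rule. Now a sum of probabilities is an expected number of successes whatever the joint law of the trials may be, whereas a sum of odds has no such meaning. This suggests asking how much independence the theory really needs.

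Dependent trials have been studied in specific models, notably Markov chains \cite{HY,Ano}. Here we specify no model. We assume only that any $k$ of the trials are independent, and we judge a rule by its worst case. The same assumption has been studied for prophet inequalities and contention resolution \cite{CGLW,GHKL,AW}. The present problem differs from those in that winning requires a count to take one exact value, and limited independence gives little control over such an event.

For example, let $m\ge2$, $n\ge2m$ and $p_j=1/2$ for all $j$. The mean rule and the rule of Bruss and Paindaveine win exactly when the last $N$ trials contain $m$ successes, where $N$ is $2m$ or $2m-1$. Condition this number of successes to have the parity of $m+1$. The trials remain $(N-1)$-wise independent, and the rule never wins. Thus no fixed order of independence protects these rules.

We show that a fixed order of independence nevertheless protects almost all of the winning probability, provided the rule has two steps:
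\begin{enumerate}
\item Wait until a threshold index.
\item Let a random number $D$ of successes go by, and stop on the next one.
\end{enumerate}
Let $V$ be the optimal winning probability for independent trials, and let $V_k$ be the best guarantee under $k$-wise independence. Our main result, Theorem~\ref{thm:main}, states that
\[
\sup\Big(1-\frac{V_k}{V}\Big)\sim\frac{(\log k)^2}{\pi^2k}\qquad(k\to\infty),
\]
where the supremum runs over all $n$, all $m$ and all profiles with $p_1+\cdots+p_n\ge m$. A two-step rule attains this bound. No rule improves on it, even if the observer is told the joint law.

We also find the limit of $V_k/V$ for each fixed $k\ge2$ when the variance after the threshold diverges (Theorems~\ref{thm:limit} and~\ref{thm:constants}). Moreover, every single-stop rule for independent trials can be imitated under $k$-wise independence, with an error $O(\log k/\sqrt k)$ in the law of the selected rank (Theorem~\ref{thm:rewards}). This covers all the problems listed in the first paragraph. We do not determine $V_k$ exactly for finite $m$, and we do not treat multiple stopping.

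Several of our tools come from the study of pseudorandomness. Polynomial duality and the classical moment problem were applied to $k$-wise independent bits by Benjamini, Gurel-Gurevich and Peled \cite{BGP}. Smoothing by a kernel with compactly supported Fourier transform was used by Kane, Nelson and Woodruff \cite{KNW}. Derksen, Ivanov, Lee and Viola \cite{DILV} showed that the sum of $k$-wise independent fair bits becomes nearly binomial once a large enough fraction of the bits is resampled. Our observer cannot resample anything. The only available noise is the number of skipped successes, which is never negative, and this one-sidedness produces the logarithms above.

Section 2 formulates the problem, constructs the law of $D$ and proves the guarantees. Section 3 constructs unfavourable joint laws and solves the limiting problem for fixed $k$. Section 4 evaluates the resulting constants and completes the proof of the main theorem. Section 5 gives an explicit rule and numerical guarantees for pairwise independent trials.

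\section{The Fourier method}

Let $X_1,\ldots,X_n$ be Bernoulli trials with success probabilities $p_1,\ldots,p_n\in[0,1]$. Put
\[
S_j=\sum_{l=j}^nX_l,\qquad \mu_j=\sum_{l=j}^np_l,\qquad \sigma_j^2=\sum_{l=j}^np_l(1-p_l),
\]
all three being zero for $j=n+1$. Note that $|\sigma_j^2-\sigma_l^2|\le|\mu_j-\mu_l|$. We write $\PP$ and $\EE$ for the law and expectation under which the trials are independent. For $k\ge2$, let $\cQ_k$ be the set of laws $\QQ$ with the same profile under which any $k$ or fewer trials are independent. A polynomial of degree at most $k$ in the trials has the same expectation under every $\QQ\in\cQ_k$. Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$.

A \emph{rule} is a stopping time $\tau$ that stops only on successes, with $\tau=n+1$ if it never stops. It may use randomisation independent of the trials. The rank from the end of the selected success is $S_\tau$. For $m\ge1$ define
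\[
V=\max_\tau\PP(S_\tau=m),\qquad V_k=\max_\tau\min_{\QQ\in\cQ_k}\QQ(S_\tau=m).
\]
Every rule is a mixture of finitely many deterministic ones, and $\cQ_k$ is a polytope. By the minimax theorem, $V_k$ is unchanged if $\QQ$ is chosen first and revealed to the observer.

Given an index $j$ and an integer random variable $D$ independent of the trials, the \emph{skip rule} $(j,D)$ ignores the trials before $j$, passes over $D_+=\max(D,0)$ successes and stops on the next one. For this rule
\begin{equation}\label{eq:skip}
S_\tau=(S_j-D_+)_+.
\end{equation}

We use the following known facts about independent trials.
\begin{itemize}
\item A threshold rule is optimal, so $V=\max_j\PP(S_j=m)$ \cite{BP}.
\item The law of $S_j$ is log-concave, and each of its modes differs from $\mu_j$ by less than one \cite{Darroch}.
\item As $\sigma_j\to\infty$, uniformly over profiles and integers $s$ (see \cite{Pitman}),
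\begin{equation}\label{eq:llt}
\sigma_j\PP(S_j=s)=\varphi\big((s-\mu_j)/\sigma_j\big)+o(1).
\end{equation}
The moments of $(S_j-\mu_j)/\sigma_j$ also converge to those of $Z$, since each cumulant of $S_j$ of order at least two is $O(\sigma_j^2)$.
\end{itemize}

Part (i) of the first lemma is the link between thresholds and modes exploited in \cite{Derbazi}.

\begin{lemma}\label{lem:mode}
\begin{itemize}
\item[\rm(i)] If $\mu_1\ge m$, there is an index $j^*$ such that $V=\PP(S_{j^*}=m)$ and $m$ is a mode of $S_{j^*}$.
\item[\rm(ii)] If $s$ is a mode of $S_j$, then for all $d\in\ZZ$,
\[
\PP(S_j=s+d)\ge\PP(S_j=s)\Big(1-(1+o(1))\frac{d^2+|d|}{2\sigma_j^2}\Big),
\]
where $o(1)$ depends only on $\sigma_j$ and tends to zero as $\sigma_j\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $j^*$ be the smallest optimal threshold. Skipping $d\ge0$ successes shows that $\PP(S_{j^*}=m+d)\le V$. It remains to see that $S_{j^*}$ has a mode which is at least $m$. If $j^*=1$, this follows from $\mu_1\ge m$ and Darroch's rule. If $j^*>1$, then
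\[
V>\PP(S_{j^*-1}=m)=p_{j^*-1}\PP(S_{j^*}=m-1)+(1-p_{j^*-1})V.
\]
Hence $\PP(S_{j^*}=m-1)<\PP(S_{j^*}=m)$, and log-concavity applies.

(ii) Write $\sigma=\sigma_j$. We have $|\EE e^{itS_j}|\le\exp(-2\sigma^2\sin^2(t/2))$. By Fourier inversion, the second differences of the probability function of $S_j$ are bounded in absolute value by
\[
K=\frac1{2\pi}\int_{-\pi}^{\pi}4\sin^2(t/2)\,e^{-2\sigma^2\sin^2(t/2)}\,dt=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma^3}.
\]
Starting from a mode, the $l$th step in either direction therefore lowers the probability by at most $lK$. Sum over $l\le|d|$, and use $\PP(S_j=s)\sim1/(\sqrt{2\pi}\,\sigma)$, which follows from \eqref{eq:llt}.
\end{proof}

Limited independence nearly determines the characteristic function of a sum at low frequencies. Estimates of this kind are a standard tool \cite{KNW}. We need a specific constant, so we include a proof. It adapts the usual error estimate for the Lanczos approximation of a unitary group (see \cite{Lubich}).

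\begin{lemma}\label{lem:cf}
For $0<\eta<1$ there are constants $C,c>0$, depending only on $\eta$, with the following property. If $T$ is a real linear combination of the trials with $\Var T\le2(1-\eta)^2k$, then for all $\QQ\in\cQ_k$,
\[
|\EE_\QQ e^{iT}-\EE e^{iT}|\le\delta_k:=Ce^{-ck}.
\]
\end{lemma}

\begin{proof}
Discard the trials with $p_j\in\{0,1\}$ and centre $T$. Then $T=\sum t_j\chi_j$, where $\chi_j=(X_j-p_j)/\sqrt{p_j(1-p_j)}$ and $v:=\sum t_j^2=\Var T$. The products $\chi_I=\prod_{j\in I}\chi_j$ form an orthonormal basis of $L^2(\PP)$. Let $\Pi_l$ be the projection onto the span of those with $|I|=l$, which we call level $l$. Put $r=\lfloor k/2\rfloor$ and $\Pi=\Pi_0+\cdots+\Pi_{r-1}$.

Multiplication by $T$ changes the level by at most one. If $F=\sum_{|I|=r-1}f_I\chi_I$, the Cauchy--Schwarz inequality gives
\[
\|\Pi_rTF\|^2=\sum_{|J|=r}\Big|\sum_{j\in J}t_jf_{J\setminus\{j\}}\Big|^2\le rv\|F\|^2.
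\]
So $\Pi_rT\Pi_{r-1}$ and its adjoint $\Pi_{r-1}T\Pi_r$ have norm at most $\sqrt{rv}$.

For $0\le s\le1/2$ let $\Psi_s=e^{isT}$. Write $e^{ist_j\chi_j}=\alpha_j+\beta_j\chi_j$. Then $|\alpha_j|^2+|\beta_j|^2=1$ and $|\beta_j|^2\le s^2t_j^2$. Thus $\|\Pi_l\Psi_s\|^2$ is the probability of $l$ successes in independent trials with success probabilities $|\beta_j|^2$. Their sum is at most $v/4\le(1-\eta)^2k/2$. By Chernoff's bound,
\[
\|\Pi_{r-1}\Psi_s\|^2+\|\Pi_r\Psi_s\|^2\le C_1e^{-c_1k},
\]
with constants depending only on $\eta$.

Let $F_s=\Pi\Psi_s$ and
\[
R_s=\partial_sF_s-iTF_s=i(\Pi T-T\Pi)\Psi_s=i(\Pi_{r-1}T\Pi_r-\Pi_rT\Pi_{r-1})\Psi_s.
\]
The two terms lie in different levels, so $\EE|R_s|^2\le k^2C_1e^{-c_1k}$. The polynomial $|R_s|^2$ has degree at most $2r\le k$, so the same bound holds under $\QQ$. Since $F_0=1$ and $\partial_s(e^{-isT}F_s)=e^{-isT}R_s$, we have the pointwise inequality
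\[
|F_{1/2}-\Psi_{1/2}|\le\int_0^{1/2}|R_s|\,ds.
\]
Hence $F_{1/2}-\Psi_{1/2}$ is exponentially small in $L^2(\QQ)$. Also $\EE_\QQ|F_{1/2}|^2=\EE|F_{1/2}|^2\le1$. As $e^{iT}=\Psi_{1/2}^2$,
\[
|\EE_\QQ e^{iT}-\EE_\QQ F_{1/2}^2|\le2\|F_{1/2}-\Psi_{1/2}\|_{L^2(\QQ)}.
\]
This also applies with $\PP$ in place of $\QQ$, and $\EE_\QQ F_{1/2}^2=\EE F_{1/2}^2$.
\end{proof}

For $0<b\le\pi$, call an integer random variable \emph{$b$-limited} if its characteristic function vanishes for $b<|t|\le\pi$. Every integer variable is $\pi$-limited. If $D$ is $b$-limited and independent of the trials, Fourier inversion and Lemma~\ref{lem:cf} give
\begin{equation}\label{eq:compare}
|\QQ(S_j-D=s)-\PP(S_j-D=s)|\le b\,\delta_k\qquad\text{whenever }b\sigma_j\le(1-\eta)\sqrt{2k},
\end{equation}
for all $s\in\ZZ$ and $\QQ\in\cQ_k$. We therefore look for a $b$-limited variable that is small and almost never negative. Part (i) below is Bohman's kernel \cite{Bohman}, and part (ii) is the one-sided substitute that we need.

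\begin{lemma}\label{lem:kernel}
Let $0<b\le\pi$.
\begin{itemize}
\item[\rm(i)] There is a $b$-limited $D$ with $\EE D^2=\pi^2/b^2$.
\item[\rm(ii)] For $\eta>0$ and $A>0$ there are $b$-limited variables $D$ and $D_0$ such that
\[
\sqrt{\EE D^2}\le\frac1b\Big(\frac{2(1+\eta)A}{\pi}+C_\eta\Big),\qquad
\PP(D=d)\le C_\eta e^{-A}\,\PP(D_0=d)\quad\text{for }d<0.
\]
The constant $C_\eta$ depends only on $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
For a nonzero $u\in L^2[-1,1]$ put
\[
\widehat u(x)=\int_{-1}^1u(\xi)e^{-ix\xi}\,d\xi,\qquad h_u(d)=\frac{b\,|\widehat u(bd/2)|^2}{4\pi\|u\|^2}\quad(d\in\ZZ).
\]
Up to normalisation, the $h_u(d)$ are the squared moduli of the Fourier coefficients of $t\mapsto u(2t/b)$, extended by zero to $[-\pi,\pi]$. By Parseval's identity, $h_u$ is a probability function. Its characteristic function is the autocorrelation of a function supported on $[-b/2,b/2]$, so it is $b$-limited. If $u$ is continuously differentiable and $u(\pm1)=0$, Parseval's identity also gives
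\begin{equation}\label{eq:second}
\sum_dd^2h_u(d)=\frac{4\|u'\|^2}{b^2\|u\|^2}.
\end{equation}
The choice $u(\xi)=\cos(\pi\xi/2)$ proves (i).

For (ii), let $\kappa_N^2=\int_{-1}^1(1-\xi^2)^{2N-2}d\xi\big/\int_{-1}^1(1-\xi^2)^{2N}d\xi$, which tends to $1$ as $N\to\infty$. Fix an integer $N\ge2$ and an angle $0<\vartheta<\pi$ with $\kappa_N\pi/\vartheta\le1+\eta$. Put $\lambda=A/(2\vartheta)$ and let $D$ have law $h_u$, where
\[
u(\xi)=(1-\xi^2)^N\exp\Big(i\lambda\log\frac{1+\xi}{1-\xi}\Big).
\]
Then $|u'(\xi)|^2=4(N^2\xi^2+\lambda^2)(1-\xi^2)^{2N-2}$. By \eqref{eq:second}, $\sqrt{\EE D^2}\le4\kappa_N(\lambda+N)/b$, which gives the first inequality.

The function $u$ extends analytically to the upper half-plane, where $(1+\xi)/(1-\xi)$ has argument in $(0,\pi)$. Move the path of integration in $\widehat u$ to the circular arc $\Gamma$ from $-1$ to $1$ on which this argument equals $\vartheta$. On $\Gamma$ we have $|u|\le C_\eta e^{-\lambda\vartheta}=C_\eta e^{-A/2}$. The arc meets the real axis at nonzero angles, so for $x<0$,
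\[
|\widehat u(x)|\le C_\eta e^{-A/2}\int_\Gamma e^{-|x|\operatorname{Im}\xi}\,|d\xi|\le\frac{C'_\eta e^{-A/2}}{2+|x|}.
\]
Now take $u_1=1$ and $u_2(\xi)=e^{i\pi\xi/2}$. Then
\[
|\widehat u_1(x)|^2+|\widehat u_2(x)|^2=\frac{4\sin^2x}{x^2}+\frac{4\cos^2x}{(x-\pi/2)^2}\ge\frac4{(2+|x|)^2}.
\]
Since $\|u\|$ depends only on $N$, the second inequality holds when $D_0$ has law $(h_{u_1}+h_{u_2})/2$.
\end{proof}

We can now prove a guarantee that is uniform in all the parameters of the problem.

\begin{prop}\label{prop:upper}
As $k\to\infty$, uniformly over $n$, $m$ and profiles with $\mu_1\ge m$, there is a skip rule $\tau$ with threshold $j^*$ such that
\[
\min_{\QQ\in\cQ_k}\QQ(S_\tau=m)\ge\Big(1-(1+o(1))\frac{(\log k)^2}{\pi^2k}\Big)V.
\]
\end{prop}

\begin{proof}
Fix $0<\eta<1$. Write $S=S_{j^*}$, $\sigma=\sigma_{j^*}$ and $B=(1-\eta)\sqrt{2k}$. By Lemma~\ref{lem:mode}, $V$ is the largest atom of $S$ under $\PP$. Chebyshev's inequality then gives $V\ge c_0/(1+\sigma)$ with an absolute constant $c_0>0$.

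If $\sigma\le B/\pi$, take $D=0$. By \eqref{eq:compare} with $b=\pi$, the winning probability is at least $V-\pi\delta_k=V(1-O(\sqrt k\,\delta_k))$.

If $\sigma>B/\pi$, take $D$ and $D_0$ from Lemma~\ref{lem:kernel}(ii) with $b=B/\sigma$ and $A=\log k$. Note that $b/V=O(\sqrt k)$. By \eqref{eq:skip} and \eqref{eq:compare},
\begin{align*}
\QQ(S_\tau=m)&\ge\QQ(S-D=m)-\QQ(S-D=m,\ D<0)\\
&\ge\QQ(S-D=m)-C_\eta k^{-1}\,\QQ(S-D_0=m)\\
&\ge\PP(S-D=m)-b\delta_k-C_\eta k^{-1}(V+b\delta_k).
\end{align*}
The subtracted terms total $O(V/k)$. Let $\rho$ be the bound on $\sqrt{\EE D^2}$ in Lemma~\ref{lem:kernel}(ii). Both $\sigma$ and $\rho$ tend to infinity with $k$, uniformly. Hence Lemma~\ref{lem:mode}(ii) yields
\[
1-\frac{\PP(S-D=m)}V\le(1+o(1))\frac{\rho^2+\rho}{2\sigma^2}
=(1+o(1))\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{(\log k)^2}{\pi^2k}.
\]
As $\eta$ is arbitrary, the proposition follows.
\end{proof}

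\begin{rem}
Since $\sigma_{j^*}^2<m+1$ and $\pi^2<10$, the first case of the proof applies, with a small fixed $\eta$, whenever $k\ge5(m+1)$. The ordinary threshold rule then loses a fraction that is exponentially small in $k$. By the example in the introduction, it can lose everything when $k=2m-2$.
\end{rem}

The same tools apply to an arbitrary rule, and hence to an arbitrary reward.

\begin{thm}\label{thm:rewards}
There is an absolute constant $C$ with the following property. For every profile, every $k\ge2$ and every rule $\tau$, there is a rule $\tau'$ such that
\[
|\EE_\QQ\,w(S_{\tau'})-\EE\,w(S_\tau)|\le\frac{C\log k}{\sqrt k}
\]
for all $\QQ\in\cQ_k$ and all $w:\{0,1,\ldots\}\to[0,1]$.
\end{thm}

\begin{proof}
We may assume that $k$ is large. We use Lemma~\ref{lem:cf} with $(1-\eta)^2=1/2$, so that it covers variances up to $k$. Let $j_0$ be the first index with $\sigma_{j_0}^2\le k/20$.

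Under $\PP$, the law of $S_\tau$ is a mixture. Its components are the laws of $1+S_{j+1}$ for $j<j_0$, with weights $\PP(\tau=j)$, and the conditional law of $S_\tau$ given $\tau\ge j_0$. It suffices to imitate each component within total variation distance $O(\log k/\sqrt k)$, since $\tau'$ may choose a component in advance. We compute the distance by summing $(\PP-\QQ)_+$ over outcomes.

\emph{Case 1: a component with $j<j_0$.} Write $S=S_{j+1}$ and $\sigma=\sigma_{j+1}$, so that $\sigma^2\ge k/25$. Take $D$ from Lemma~\ref{lem:kernel}(ii) with $b=\sqrt k/(5\sigma)\le1$ and $A=\log k$, and use the skip rule $(j+1,D)$. The selected rank is $(S-D)_+$ unless $D<0$, which has probability $O(1/k)$.

We have $\sqrt{\EE D^2}=O(\sigma\log k/\sqrt k)$. Under $\PP$, the variable $S-D$ thus lies within $k\sigma$ of $\mu_{j+1}$ with probability $1-O(k^{-2})$. Summing \eqref{eq:compare} over this range shows that its laws under $\PP$ and $\QQ$ are at distance $O(k^{-2}+k^{3/2}\delta_k)$.

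By unimodality, a unit shift moves the $\PP$-law of $S$ by a distance $\max_s\PP(S=s)=O(1/\sigma)$. So the $\PP$-laws of $S-D$ and $S+1$ are at distance $O(\EE|D+1|/\sigma)=O(\log k/\sqrt k)$. Taking positive parts does not increase these distances.

\emph{Case 2: the component $\tau\ge j_0$.} Put $\alpha_j=\PP(\tau=j\mid\tau\ge j,\,X_j=1)$, with $\alpha_j=0$ if this is undefined. Let $Y_j$ be the product of $X_j$ and an independent Bernoulli variable of mean $\alpha_j$, and put $y_j=\alpha_jp_j$. Let $\tau'$ stop at the first $j\ge j_0$ with $Y_j=1$. Under $\PP$ this reproduces the component exactly.

Call $j\ge j_0$ \emph{early} if $\sum_{j_0\le l<j}y_l\le\log k$. For an early $j\le n$ with $y_j>0$,
\[
\{\tau'=j,\ S_{j+1}=s\}=\Big\{Y_j=1,\ \sum_{j_0\le l<j}Y_l=0,\ S_{j+1}=s\Big\}.
\]
Under $\QQ$ and given $Y_j=1$, the variables $Y_l$ $(l<j)$ and $X_l$ $(l>j)$ are $(k-1)$-wise independent, with unchanged means. Any combination of the two sums above with coefficients in $[-\pi,\pi]$ has variance at most $\pi^2(\log k+k/20)\le k-1$. By Lemma~\ref{lem:cf} and Fourier inversion in two variables, the probabilities of the event under $\PP$ and $\QQ$ differ by at most $y_j\delta_{k-1}$.

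Summing over early $j$ and over $|s-\mu_{j+1}|\le k$ gives $O(\delta_{k-1}k\log k)$. If $n+1$ is early, the probabilities of never stopping differ by at most $\delta_k$, by inversion in one variable. The remaining outcomes have $\PP$-probability $O(1/k)$, by Chebyshev's inequality and the bound $\prod(1-y_l)\le\exp(-\sum y_l)$. The distance in this case is therefore $O(1/k)$.
\end{proof}

\begin{rem}
The rate is optimal up to logarithmic factors. Let $n$ be odd, $p_j=1/2$ and $w(s)=\mathbf 1\{s>n/2\}$. The optimal reward under any law $\QQ$ is $\QQ(S_1>n/2)$. By \cite[Theorem 10]{BGP} and symmetry, for even $k<n$ this can be smaller than $1/2$ by $c/\sqrt{k\log k}$.
\end{rem}

\section{The Moment method}

In this section $k\ge2$ is fixed. For $a\in[0,\infty]$, call a real polynomial $q$ of degree at most $k$ \emph{admissible} if
\[
q\le0\ \text{ on }(-\infty,-a]\qquad\text{and}\qquad\int_\RR q_+(x)\,dx\le1.
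\]
For $a=\infty$ the first condition is void, and $[-a,\infty)$ stands for $\RR$. Define
\begin{equation}\label{eq:gamma}
L_k(a)=\sup\{\EE q(Z):q\text{ admissible}\},\qquad\gamma_k(a)=\sqrt{2\pi}\,L_k(a)\in[0,1].
\end{equation}

The positive part of an admissible polynomial will serve as the law of $D$. The dual problem is to make a density with $k$ normal moments as low as possible on $[-a,\infty)$. For $a=\infty$ this is Markov's $L$-problem of moments \cite{KN}. We need the duality in the following form.

\begin{lemma}\label{lem:dual}
For $0<\varepsilon<1$ there is a bounded continuous function $g$ with $\inf g>0$ such that
\[
\EE\,g(Z)Z^l=\EE Z^l\quad(0\le l\le k),\qquad g\varphi\le L_k(a)+\varepsilon\ \text{ on }[-a,\infty).
\]
\end{lemma}

\begin{proof}
Let $L'=L_k(a)+\varepsilon/2$. Consider the continuous, compactly supported $f\ge0$ with $f\le L'$ on $[-a,\infty)$. Their vectors of moments of orders $0,\ldots,k$ form a convex set. Suppose the normal moment vector is not in its closure. Then some polynomial $q$ of degree at most $k$ satisfies $\EE q(Z)>\sup_f\int qf$. Finiteness of the supremum forces $q\le0$ on $(-\infty,-a]$ and $\int q_+<\infty$, and the supremum then equals $L'\int q_+$. This contradicts the inequality $\EE q(Z)\le L_k(a)\int q_+$, which follows from \eqref{eq:gamma}.

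We may therefore choose $f$ with moments as close as we like to the normal ones. Put $\delta=\varepsilon/2$ and
\[
g(x)=(1-\delta)f(x)/\varphi(x)+\delta+R(x)e^{-x^2},
\]
where the polynomial $R$ of degree at most $k$ is chosen to satisfy the moment equations. This is a linear system with a fixed positive definite Gram matrix and an arbitrarily small right-hand side. So we can ensure $|R(x)|e^{-x^2}\le\delta/2$ for all $x$, and $g$ has the required properties.
\end{proof}

The next lemma realises the density $g\varphi$, approximately, by a $k$-wise independent sum.

\begin{lemma}\label{lem:uniform}
Let $g$ be as in Lemma~\ref{lem:dual}. There are an integer $N$ and $k$-wise independent uniform variables $U_1,\ldots,U_N$ on $(0,1)$, with bounded joint density, such that the law of
\[
\xi=N^{-1/2}\sum_{l=1}^N\Phi^{-1}(U_l)
\]
lies in any prescribed weak neighbourhood of the law with density $g\varphi$.
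\end{lemma}

\begin{proof}
Cut $(0,1)$ into $M\ge2$ equal cells. Let $z$ be the function obtained by averaging $\Phi^{-1}$ on each cell, and let $\rho=\|z\|_2$. Then $\rho\to1$ as $M\to\infty$. Choose an orthonormal basis $1,e_1,\ldots,e_{M-1}$ of the functions constant on cells, with $e_1=z/\rho$. Define $W\in\RR^{M-1}$ by $W_s=N^{-1/2}\sum_le_s(U_l)$. This is an affine, one-to-one function of the vector of cell counts.

Start with independent $U_l$. As $N\to\infty$, $W$ converges with all its moments to a standard normal vector. Put
\[
G=g(W_1)+R_N(W)e^{-|W|^2},
\]
and choose the polynomial $R_N$ of degree at most $k$ so that $G-1$ is orthogonal to all polynomials in $W$ of degree at most $k$. The Gram matrix of this linear system has a positive definite limit. Its right-hand side tends to zero, by the moment equations for $g$ and the independence of the limiting coordinates. Thus $R_N\to0$, and $G$ is a bounded, positive probability density for large $N$.

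Now give $(U_1,\ldots,U_N)$ the density $G$. The cell labels are exchangeable, and given the labels the $U_l$ are independent and uniform on their cells. By exchangeability, the probability that $k$ specified labels take specified values is the expectation of a polynomial of degree $k$ in the cell counts. It is therefore unchanged by $G$. So the $U_l$ are uniform and $k$-wise independent.

Under $G$, the variable $W_1$ converges in law to the density $g\varphi$, and $\xi-\rho W_1$ has second moment $1-\rho^2$. It remains to take $M$ large and then $N$ large.
\end{proof}

When $\mu_1\ge m$, let $j'=\max\{j:\mu_j\ge m\}$ be the threshold of the mean rule.

\begin{thm}[Limiting value]\label{thm:limit}
Fix $k\ge2$. Consider any sequence of problems with $\mu_1\ge m$ along which
\[
\sigma:=\sigma_{j'}\to\infty\qquad\text{and}\qquad\frac{\mu_1-m}{\sigma}\to a\in[0,\infty].
\]
Then $\sigma V_k\to L_k(a)$ and $V_k/V\to\gamma_k(a)$. Skip rules attain this limit.
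\end{thm}

\begin{proof}
Both $\mu_{j'}$ and $\mu_{j^*}$ are within one of $m$, so $\sigma_{j^*}\sim\sigma$. By \eqref{eq:llt}, $\sigma V\to1/\sqrt{2\pi}$. It suffices to prove that $\sigma V_k\to L:=L_k(a)$.

\emph{Lower bound.} There is nothing to prove if $L=0$. Let $q$ be admissible with $\EE q(Z)>0$. If $a<\infty$, take $x_0=a$ and $j=1$. If $a=\infty$, take $x_0>0$ with $q\le0$ on $(-\infty,-x_0]$, and take $j$ with $\mu_j=m+x_0\sigma+O(1)$. In both cases $\sigma_j\sim\sigma$, and the $\PP$-moments of $Y=(S_j-m)/\sigma-x_0$ converge to those of $Z$. Let
\[
\PP(D=d)=\frac{q_+(d/\sigma-x_0)}H\quad(d\ge0),\qquad H=\sum_{d\ge0}q_+(d/\sigma-x_0)\le(1+o(1))\sigma.
\]
Since $q_+(Y)=0$ when $S_j<m$, the rule $(j,D)$ wins under any $\QQ\in\cQ_k$ with probability
\[
\frac{\EE_\QQ\,q_+(Y)}H\ge\frac{\EE_\QQ\,q(Y)}H=\frac{\EE q(Y)}H\ge\frac{\EE q(Z)+o(1)}\sigma.
\]
Hence $\liminf\sigma V_k\ge L$.

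\emph{An unfavourable law.} Fix $\varepsilon$ and take $g$ from Lemma~\ref{lem:dual}. For $\xi$ as in Lemma~\ref{lem:uniform}, let $f$ be the density of $\sqrt{1-\eta}\,\xi+\sqrt\eta\,Z$, with $Z$ independent of $\xi$. The function $g\varphi$ is continuous and vanishes at infinity. Also, for fixed $\eta$, weak convergence of $\xi$ implies uniform convergence of $f$. Choosing first $\eta>0$ small and then $U_1,\ldots,U_N$, we obtain $\|f-g\varphi\|_\infty\le\varepsilon$. In particular,
\begin{equation}\label{eq:flat}
f\le L+2\varepsilon\quad\text{on }[-a,\infty).
\end{equation}
These choices stay fixed along the sequence of problems.

Let $j_0$ be the first index with $\mu_{j_0}\le m-\sigma^{3/2}$. It exists for large $\sigma$, because $\sigma^2<m+1$, and it satisfies $\sigma_{j_0}\sim\sigma$. Cut the trials $j_0,\ldots,n$ into $N+1$ blocks. Arrange that each of the first $N$ block sums has variance asymptotic to $(1-\eta)\sigma^2/N$, so that the last has variance asymptotic to $\eta\sigma^2$.

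For $l\le N$, generate the sum of block $l$ by applying its quantile function under $\PP$ to $U_l$. Then generate the trials of that block from their conditional $\PP$-law given the sum, using fresh randomness. Generate all other trials independently. Each block has its correct law, and any $k$ trials involve at most $k$ of the $U_l$. Hence the resulting law $\QQ$ belongs to $\cQ_k$. Independent $U_l$ would produce $\PP$, so $\QQ\le K\,\PP$, where $K$ bounds the joint density of the $U_l$.

The standardised sum of block $l\le N$ converges almost surely to $\Phi^{-1}(U_l)$. Applying \eqref{eq:llt} to the last block, we get
\begin{equation}\label{eq:local}
\sigma\,\QQ(S_{j_0}=s)=f\big((s-\mu_{j_0})/\sigma\big)+o(1)\qquad\text{uniformly in }s.
\end{equation}

\emph{Upper bound.} Let $\tau$ be any rule, and suppose that it stops at $j<j_0$. The variables $T=S_{j+1}-S_{j_0}$ and $S_{j_0}$ are independent of each other and of the first $j$ trials. By \eqref{eq:local}, the conditional winning probability is
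\[
\QQ(S_{j+1}=m-1)=\frac1\sigma\Big[\EE f\Big(\frac{m-1-\mu_{j+1}}\sigma-\frac{T-\EE T}\sigma\Big)+o(1)\Big].
\]
If $a=\infty$, this is at most $(L+2\varepsilon+o(1))/\sigma$ by \eqref{eq:flat}. If $a<\infty$, then $(m-1-\mu_{j+1})/\sigma\ge-a-o(1)$ and $\Var T\le\mu_1-\mu_{j_0}=O(\sigma^{3/2})$, uniformly in $j$. As $f$ is bounded and uniformly continuous, the same bound follows.

A stop at or after $j_0$ can win only if $S_{j_0}\ge m$. By the fourth moment inequality,
\[
\QQ(S_{j_0}\ge m)\le K\,\PP(S_{j_0}-\mu_{j_0}\ge\sigma^{3/2})=O(\sigma^{-2}).
\]
Thus $\limsup\sigma V_k\le L+2\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Asymptotics}

We now evaluate $\gamma_k(a)$ at the two ends of the range of $a$. When $a=\infty$, the observer can compensate for the skipped successes by starting earlier. When $a=0$, there is no room to do so.

\begin{thm}\label{thm:constants}
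\begin{itemize}
\item[\rm(i)] $\gamma_k(\infty)=\sqrt{\pi/6}$ for $2\le k\le5$.
\item[\rm(ii)] $1-\gamma_k(\infty)\sim\pi^2/(4k)$ as $k\to\infty$.
\item[\rm(iii)] $1-\gamma_k(0)\sim(\log k)^2/(\pi^2k)$ as $k\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $k\le5$ and let $q$ be admissible. Since $q_+$ is integrable, $q$ has degree at most four and its coefficient of $x^4$ is nonpositive. Let $U$ be uniform on $[-\sqrt3,\sqrt3]$. Its first three moments are those of $Z$, and $\EE U^4=9/5<3$. Hence $\EE q(Z)\le\EE q(U)\le1/\sqrt{12}$. Equality holds for $q(x)=(3-x^2)/(4\sqrt3)$.

\emph{Upper bounds in {\rm(ii)} and {\rm(iii)}.} Let $p_j=1/2$ and $m\to\infty$. With $n=2m$ we have $a=0$, so Proposition~\ref{prop:upper} and Theorem~\ref{thm:limit} give the upper bound in (iii).

With $n=4m$ we have $a=\infty$. Put $d_0=\lfloor m^{4/5}\rfloor$ and choose $j$ so that $2(m+d_0)$ trials remain. Then $S_j$ has mode $m+d_0$, and $\PP(S_j=m+d_0)\sim V$. Take $D$ from Lemma~\ref{lem:kernel}(i) with $b=(1-\eta)\sqrt{2k}/\sigma_j$, and use the rule $(j,d_0+D)$. It wins with probability at least $\QQ(S_j-D=m+d_0)-\PP(D<-d_0)$. The last term is $O(m^{-3/5})=o(V)$. By \eqref{eq:compare}, Lemma~\ref{lem:mode}(ii) and Theorem~\ref{thm:limit},
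\[
1-\gamma_k(\infty)\le\frac{\pi^2}{4(1-\eta)^2k}+O(\sqrt k\,\delta_k).
\]
As $\eta$ is arbitrary, this is the upper bound in (ii).

\emph{Lower bounds.} Let $a\in\{0,\infty\}$ and $\varepsilon=1-\gamma_k(a)+k^{-2}$, which tends to zero. Choose an admissible $q$ with $\int q_+=1$ and $\int q\omega\ge1-\varepsilon$, where $\omega(x)=e^{-x^2/2}$. Writing $q=q_+-q_-$, we have
\begin{equation}\label{eq:budget}
\int q_+(1-\omega)+\int q_-\omega\le\varepsilon.
\end{equation}
Let $Y$ have density proportional to $q_+\omega$. The normalising integral is at least $1-\varepsilon$, and $x^2\omega/2\le1-\omega$. Therefore
\begin{equation}\label{eq:Y2}
\EE Y^2\le\frac{2\varepsilon}{1-\varepsilon}.
\end{equation}

The Fourier transform of $q\omega$ has the form $R(t)e^{-t^2/2}$, with $R$ a polynomial of degree at most $k$. By \eqref{eq:budget} its modulus is at most $2$ on $\RR$. Such a function is exponentially small beyond $\sqrt{2k}$. This is the restricted range inequality of Mhaskar and Saff \cite{MS}, which here has a short proof. The entire function
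\[
F(\zeta)=\zeta^kR\big(\sqrt{k/2}\,(\zeta+\zeta^{-1})\big)\,e^{-k(1+\zeta^2)/2}
\]
satisfies $|F(e^{i\theta})|=|R(t)|e^{-t^2/2}\le2$, where $t=\sqrt{2k}\cos\theta$. The maximum principle at $\zeta=\pm e^{-s}$, $s>0$, gives
\[
|R(t)|e^{-t^2/2}\le2\exp\big(-k(\tfrac12\sinh2s-s)\big)\qquad\text{for }t=\pm\sqrt{2k}\cosh s.
\]
Fix $\eta>0$ and put $B=(1+\eta)\sqrt{2k}$. Using \eqref{eq:budget} once more, we find $c=c(\eta)>0$ such that
\begin{equation}\label{eq:small}
|\EE e^{itY}|\le\beta:=\frac{\varepsilon+2e^{-ck}}{1-\varepsilon}\qquad\text{for }|t|\ge B.
\end{equation}

Let $a=\infty$, so that $\varepsilon=O(1/k)$. By \eqref{eq:Y2} the variables $BY$ are tight. By \eqref{eq:small}, each of their weak limits has a characteristic function that vanishes for $|t|\ge1$. Bohman \cite{Bohman} proved that such a law has second moment at least $\pi^2$. Fatou's lemma and \eqref{eq:Y2} give $\liminf2B^2\varepsilon\ge\pi^2$. Letting $\eta\downarrow0$ proves (ii).

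Let $a=0$, so that $Y\ge0$. The function $z\mapsto\EE e^{izY}$ is analytic in the upper half-plane, continuous on its closure and bounded by one. The harmonic measure of $\{t\in\RR:|t|\ge B\}$ seen from $iy$ is $(2/\pi)\arctan(y/B)$. Jensen's inequality and the two-constants theorem give
\[
e^{-y\EE Y}\le\EE e^{-yY}\le\beta^{(2/\pi)\arctan(y/B)}.
\]
Letting $y\downarrow0$, we obtain $\EE Y\ge2\log(1/\beta)/(\pi B)$. Since $\varepsilon=O((\log k)^2/k)$, we have $\log(1/\beta)\ge(1-o(1))\log k$. By \eqref{eq:Y2},
\[
\varepsilon\ge(1-o(1))\frac{(\log k)^2}{\pi^2(1+\eta)^2k}.
\]
Letting $\eta\downarrow0$ proves (iii).
\end{proof}

The main result now follows.

\begin{thm}[Sum the Probabilities, Skip a Few Successes and Stop]\label{thm:main}
Let $\varepsilon_k$ be the supremum of $1-V_k/V$ over all $n$, all $m\ge1$ and all profiles with $p_1+\cdots+p_n\ge m$. Then
\[
\varepsilon_k\sim\frac{(\log k)^2}{\pi^2k}\qquad\text{as }k\to\infty.
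\]
This asymptotic bound is attained by skip rules at whose threshold the remaining probabilities sum to within one of $m$.
\end{thm}

\begin{proof}
The upper bound and the last assertion follow from Proposition~\ref{prop:upper}, since $|\mu_{j^*}-m|<1$. For the lower bound take $p_j=1/2$, $n=2m$ and $m\to\infty$. Theorem~\ref{thm:limit} gives $\varepsilon_k\ge1-\gamma_k(0)$, and Theorem~\ref{thm:constants}(iii) applies.
\end{proof}

We finally specialise to the Karamata--Stirling profile $p_j=\theta/(\theta+j-1)$. For fixed $m$ and $n\to\infty$, its independent value tends to $m^me^{-m}/m!$ \cite{Derbazi}.

\begin{cor}\label{cor:KS}
Fix $\theta>0$ and $k\ge2$. For the Karamata--Stirling profile, if $m\to\infty$ and $(\theta\log n-m)/\sqrt m\to\infty$, then $V_k\sim\gamma_k(\infty)/\sqrt{2\pi m}$. In particular, $V_k\sim1/\sqrt{12m}$ for $2\le k\le5$.
\end{cor}

\begin{proof}
Here $\mu_1=\theta\log n+O(1)$ and $\sum_jp_j^2=O(1)$, so $\sigma_{j'}^2=m+O(1)$. Apply Theorem~\ref{thm:limit} with $a=\infty$, and Theorem~\ref{thm:constants}(i).
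\end{proof}

\section{Numerical results}

For pairwise independent trials, the polynomial in Section 3 is a parabola, and the guarantee can be written down for every $m$.

\begin{prop}\label{prop:pair}
Let $r\ge1$ be an integer and suppose that $\mu_1\ge t:=m-1+r/2$. Then
\[
V_2\ge\frac{3(r^2+4-4m)}{2r(r+1)(r+2)}.
\]
\end{prop}

\begin{proof}
Choose $j$ with $\mu_{j+1}<t\le\mu_j$. Use the threshold $j$ with probability $(t-\mu_{j+1})/p_j$, and the threshold $j+1$ otherwise. The number $S$ of successes from the threshold onwards is a sum of pairwise independent Bernoulli variables. It has mean $t$, and hence variance at most $t$.

Let $q(s)=(s-m+1)(m+r-s)=(r+1)^2/4-(s-t-1/2)^2$. For $0\le d<r$, skip $d$ successes with probability $q(m+d)/H$, where $H=r(r+1)(r+2)/6$. The winning probability is
\[
\frac{\EE_\QQ\,q_+(S)}H\ge\frac{\EE_\QQ\,q(S)}H\ge\frac{(r+1)^2/4-t-1/4}{H}=\frac{r^2+4-4m}{4H}.\qedhere
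\]
\end{proof}

Table~\ref{tab:pair} lists the guarantee for a best choice of $r$. It holds for every profile whose probabilities sum to at least $t$. The benchmark is the limiting independent value $m^me^{-m}/m!$ of the Karamata--Stirling profile.

\begin{table}[ht]
\centering
\begin{tabular}{rrrccc}
\toprule
$m$ & $r$ & $t$ & Guarantee & $m^me^{-m}/m!$ & Ratio\\
\midrule
1 & 1 & 0.5 & 0.2500 & 0.3679 & 0.680\\
2 & 4 & 3.0 & 0.1500 & 0.2707 & 0.554\\
3 & 6 & 5.0 & 0.1250 & 0.2240 & 0.558\\
5 & 8 & 8.0 & 0.1000 & 0.1755 & 0.570\\
10 & 11 & 14.5 & 0.0743 & 0.1251 & 0.594\\
100 & 35 & 116.5 & 0.0267 & 0.0399 & 0.669\\
\bottomrule
\end{tabular}
\caption{Guarantees of the parabolic skip rule under pairwise independence.}
\label{tab:pair}
\end{table}

These guarantees are lower bounds on $V_2$, and we do not claim that they are exact for finite $m$. With $r\sim\sqrt{12m}$, the guarantee is asymptotic to $1/\sqrt{12m}$ and the ratio tends to $\sqrt{\pi/6}\approx0.724$. In the regime of Corollary~\ref{cor:KS}, no rule has an asymptotically larger guarantee, even if every five trials are known to be independent.

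\end{document}
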